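# Signal Sets Beyond the Simplex Bound for Dispersive Nonlinear Optical Fiber

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial distance between two inputs of an optical fiber is the least noise energy that can drive them to a common output. It is asked whether the Kerr effect can make the minimum distance of a signal set larger than is possible in a linear fiber with the same signal energy. The fiber is modeled by the lossless nonlinear Schrödinger equation, with no restriction on bandwidth or duration. It is shown that $M$ waveforms can exceed the simplex bound if and only if $M\ge 3$ and both dispersion and nonlinearity are present. For each such $M$, the largest relative gain is determined up to constant factors at every energy. At high energy, the number of waveforms that can be kept a fixed factor beyond the bound is at least exponential in the energy. The gain persists in the error exponent under weak Gaussian noise with finitely many modes. The constants are not evaluated, and the gain cannot exceed a factor of two.

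## I. Introduction

The linear Gaussian channel is the usual benchmark for a fiber-optic link, and the Kerr effect is usually judged by the loss it causes against that benchmark. This practice has a theoretical basis. For discretized models of the stochastic nonlinear Schrödinger equation, capacity per degree of freedom is at most $\log(1+\mathrm{SNR})$ [2], [3]. Known ways to gain from nonlinearity change the comparison. Regenerators may be inserted in the link [4], or the fiber may be used to spread the spectrum of a prescribed pulse format [5, App. G].

Capacity is not the only figure of merit. Rafie Borujeny and Kschischang [1] introduced a distance between fiber inputs, namely the least effort with which an adversary controlling the noise can confuse them. They computed it for the nondispersive per-sample channel, designed constellations with it, and proposed its extension to dispersive fiber. In a linear fiber this distance is proportional to the squared Euclidean distance. Every constellation then obeys Rankin's simplex bound [6], however much bandwidth it occupies. Indeed, under a per-waveform energy constraint, the regular simplex is now known to be optimal in Gaussian noise at every noise level [7].

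The question of this paper is whether the simplex bound survives in a nonlinear fiber. We show that it survives without dispersion. With any nonzero dispersion, of either sign, it fails for every $M\ge3$ and at every energy. No device is added to the fiber, and spectral spreading cannot explain the gain, because the linear benchmark already has unlimited bandwidth. We know of no earlier result of this kind.

Least-energy noise trajectories have also been used to estimate rare errors in soliton systems [8], [9], and they govern large deviations of the stochastic equation [10]. Expansions of the channel law in the nonlinearity appear in [11], [12]. We use an expansion of this type for the distance. Its first-order term turns out to be a relabeling of the inputs, and its second-order term can be made favorable.

Section II gives the model, and Section III treats nondispersive fiber. The main results are stated in Section IV. Section V constructs three pulses with a small excess of distance, and Section VI builds constellations from them. Limitations are discussed in Section VII, and Section VIII concludes.

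## II. Channel Model

Consider

$$
\frac{\partial q}{\partial z}=-i\frac{\beta_2}{2}\frac{\partial^2q}{\partial t^2}+i\gamma|q|^2q+n,\qquad 0\le z\le L,\quad t\in\mathbb R, \tag{1}
$$

with $\beta_2\in\mathbb R$ and $\gamma\ge0$. The input $q(0,\cdot)$ and the output $q(L,\cdot)$ lie in $\mathcal X=\mathrm L^2(\mathbb R)$. We use the real inner product $\langle x,y\rangle=\operatorname{Re}\int x\bar y\,dt$. The *energy* of $x$ is $\|x\|^2$. The adversary may use any square-integrable $n$, at an *effort* of $\int_0^L\|n(z,\cdot)\|^2dz$.

If $\beta_2=0$, then (1) is read as an ordinary differential equation for almost every $t$. Otherwise, let $U_z$ be the unitary propagator of the linear part. A trajectory is then a function $q(z)=U_zu(z)$ with $u\in H^1([0,L];\mathcal X)$. By the estimates of Appendix A, these are the usual solutions in $C([0,L];\mathcal X)\cap \mathrm L^6_{z,t}$.

As in [1], the noise ball $B_E(x)$ is the set of outputs reachable from $x$ with effort at most $E$, and

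$$
D(x_1,x_2)=\inf\{E\mid B_E(x_1)\cap B_E(x_2)\ne\varnothing\}.
$$

Thus $D$ is the infimum of the larger of two efforts, over pairs of trajectories with a common output. The infimum of their *mean* is denoted by $\underline D$. Clearly $D\ge\underline D$.

Let $D(\mathcal C)$ be the minimum distance of a constellation $\mathcal C\subset\mathcal X$. Let $D_M(P)$ be its supremum over constellations of $M\ge2$ waveforms, each of energy at most $P$.

If $\gamma=0$, then $D(x_1,x_2)=\|x_1-x_2\|^2/4L$. Since $\sum_{j<l}\|x_j-x_l\|^2\le M\sum_j\|x_j\|^2$, the best minimum distance in a linear fiber is the *simplex bound*

$$
D_M^{\rm lin}(P)=\frac{M}{2(M-1)}\,\frac PL. \tag{2}
$$

## III. The Nondispersive Fiber

Without dispersion, every constellation is matched or bettered by a constellation for the linear fiber.

**Theorem 1.** *Let $\beta_2=0$ and $Tx=xe^{i\gamma L|x|^2/2}$. Then*

$$
D(x_1,x_2)\le\frac{\|Tx_1-Tx_2\|^2}{4L}.
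$$

*In particular, $D_M(P)\le D_M^{\rm lin}(P)$.*

*Proof:* Fix $t$. For $j=1,2$, let $w_j(z)$ move at constant velocity from $Tx_j$ to $(Tx_1+Tx_2)/2$. Put

$$
q_j=w_je^{i\theta_j},\qquad \theta_j(z)=-\frac{\gamma L}2|x_j|^2+\gamma\int_0^z|w_j|^2.
$$

Then $q_j(0)=x_j$, and $q_j$ solves (1) with $n_j=w_j'e^{i\theta_j}$. Because $w_1+w_2$ is constant,

$$
|w_1|^2-|w_2|^2=(1-z/L)(|x_1|^2-|x_2|^2).
$$

Hence $\theta_1(L)=\theta_2(L)$, and the outputs agree. Integrating $|n_j|^2$ gives the stated effort. The last claim follows because $T$ preserves energy. ∎

**Remark 1.** For the per-sample distance $d$ and $x,y\ge0$, the same proof gives

$$
d(x,ye^{i\phi})\le\frac{(x-y)^2}{4L}+\frac{xy}{L}\sin^2\frac{\phi-\phi^*}{2},\qquad \phi^*=\frac{\gamma L}{2}(x^2-y^2).
$$

So the functional form fitted in [1, Sec. VII] is a rigorous upper bound when its amplitude is taken to be $xy/L$.

## IV. The Dispersive Fiber

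When $\beta_2\gamma\ne0$, the fiber has a natural unit of energy,

$$
P_0=\frac1\gamma\sqrt{\frac{|\beta_2|}{L}},\qquad\text{and we write}\quad p=\frac P{P_0}.
$$

**Theorem 2.** *Let $\beta_2\gamma\neq0$. There are constants $c_M>0$, depending only on $M$, and an absolute constant $C$ such that, for all $M\ge3$ and $P>0$,*

$$
c_M\min\{1,p^2\}\le\frac{D_M(P)}{D_M^{\rm lin}(P)}-1\le C\min\{1,p^2\}. \tag{3}
$$

*Moreover, $D_M(P)\le P/L$ for all $M\geq 2$.*

*Proof:* See Section VI-A for the lower bound and Appendix F for the upper bounds. ∎

Since $D_2^{\rm lin}(P)=P/L$, Theorems 1 and 2 answer our question.

**Corollary 1.** *For any $P>0$, we have $D_M(P)>D_M^{\rm lin}(P)$ if and only if $M\ge3$ and $\beta_2\gamma\ne0$.*

The gain need not disappear as the constellation grows.

**Theorem 3.** *There are absolute constants $\eta,c,p_1>0$ with the following property. If $\beta_2\gamma\ne0$ and $p\ge p_1$, there is a constellation $\mathcal C$ of smooth, compactly supported waveforms of energy at most $P$ such that*

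$$
|\mathcal C|\ge e^{cp},\qquad D(\mathcal C)\ge(1+\eta)\frac{P}{2L}.
$$

*Proof:* See Section VI-B. ∎

**Remark 2.** By (2) and Theorem 1, a fiber with $\beta_2\gamma=0$ admits at most $1+1/\eta$ waveforms at this distance. Hence, against an adversary whose effort is a fixed multiple of $P/L$ slightly above one half, such a fiber conveys a bounded number of bits without error. A dispersive nonlinear fiber conveys a number of bits that grows at least linearly in $P$.

## V. The Distance Under Weak Nonlinearity

### A. Normalization

Assume from now on that $\beta_2\gamma\ne0$. Measure $z$, $t$ and $q$ in units of $L$, $\sqrt{|\beta_2|L}$ and $(\gamma L)^{-1/2}$, and conjugate (1) if $\beta_2>0$. Energy is then measured in units of $P_0$ and effort in units of $P_0/L$. The channel becomes

$$
u'=\epsilon F_z(u)+\tilde n,\qquad F_z(u)=iU_{-z}\big(|U_zu|^2U_zu\big),\qquad U_z=e^{iz\partial_t^2/2}, \tag{4}
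$$

on $0\le z\le1$, where $\tilde n=U_{-z}n$ and $\epsilon=\epsilon_0=-\operatorname{sgn}\beta_2$. Note that

$$
\langle u,F_z(u)\rangle=0. \tag{5}
$$

We allow any $|\epsilon|\le1$ in (4) and mark it by a superscript. For $0<\lambda\le1$, scaling the amplitude gives

$$
D(\sqrt\lambda\,x_1,\sqrt\lambda\,x_2)=\lambda D^{\lambda\epsilon_0}(x_1,x_2), \tag{6}
$$

and likewise for $\underline D$. Let $\mathcal H=H^1([0,1];\mathcal X)$.

**Lemma 1.** *Let $|\epsilon|\le1$.*

*(a) The map $u\mapsto F_z(u(z))$ is a bounded cubic map from $\mathcal H$ to $\mathrm L^2([0,1];\mathcal X)$.*

*(b) A trajectory of effort $E$ satisfies $\big|\|u(z)\|-\|u(0)\|\big|\le\sqrt E$. Its norm in $\mathcal H$ is bounded in terms of upper bounds on $\|u(0)\|$ and $E$. The same holds on initial subintervals of $[0,1]$.*

*(c) The map in (a) is weakly sequentially continuous.*

*(d) Every $x\in\mathcal X$ can be driven to $0$ with effort $\|x\|^2$.*

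*Proof:* See Appendix A. ∎

By (b), efforts $E_1,E_2$ that confuse $x$ with $0$ satisfy $\sqrt{E_1}+\sqrt{E_2}\ge\|x\|$. Therefore

$$
\underline D(x,0)\ge\|x\|^2/4. \tag{7}
$$

### B. A Second-Order Expansion

Two trajectories with a common output can be joined into one path $u(s)$, $-1\le s\le1$. The first input sits at $s=1$, the second at $s=-1$, and the output at $s=0$. Put $z=1-|s|$ and $\chi=dz/ds=-\operatorname{sgn}s$. The mean effort is

$$
\mathcal A(u)=\frac12\int_{-1}^1\|u'-\epsilon\chi F_z(u)\|^2ds.
$$

Given $x_1,x_2$, let $m=(x_1+x_2)/2$, $h=(x_1-x_2)/2$ and $\ell(s)=m+sh$. Define

$$
G(s)=\chi F_z(\ell),\qquad K(s)=-i\chi U_{-z}\big(2|U_z\ell|^2U_zh-(U_z\ell)^2\,\overline{U_zh}\big).
$$

Then $\langle K,v\rangle=\chi\langle h,dF_z(\ell)v\rangle$, where $dF_z$ is the real derivative. Also define

$$
Vx=\int_0^1(1-z)F_z(x)\,dz.
$$

By (5), $\langle x,Vx\rangle=0$.

For fixed $z$, the function $f(s)=\langle h,F_z(m+sh)\rangle$ is a polynomial of degree at most two, because its cubic coefficient vanishes by (5). So $f(s)-f(-s)=s\,(f(1)-f(-1))$, and

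$$
-\int_{-1}^1\langle h,G\rangle\,ds=\langle h,Vx_1-Vx_2\rangle. \tag{8}
$$

Given also $y_1,y_2$, let $Q$ be the minimum of

$$
J(v)=\int_{-1}^1\Big(\tfrac12\|v'-G\|^2-\langle K,v\rangle\Big)ds
$$

subject to $v(1)=y_1$ and $v(-1)=y_2$. Put $W(s)=\int_0^sK$. Integrating by parts and completing the square gives

$$
\begin{aligned}
Q={}&\int_{-1}^1\Big(\langle G,W\rangle-\tfrac12\|W\|^2\Big)ds+\frac14\Big\|y_1-y_2-\int_{-1}^1(G-W)\,ds\Big\|^2\\
&-\langle W(1),y_1\rangle+\langle W(-1),y_2\rangle.
\end{aligned}\tag{9}
$$

**Lemma 2.** *For fixed $x_1,x_2,y_1,y_2\in\mathcal X$, as $\epsilon\to0$,*

$$
\underline D^\epsilon(x_1+\epsilon y_1,x_2+\epsilon y_2)=\|h\|^2+\epsilon\langle h,y_1-y_2+Vx_1-Vx_2\rangle+\epsilon^2Q+O(|\epsilon|^3).
$$

*Proof:* See Appendix B. ∎

To first order, then, the distance is Euclidean after the relabeling $x\mapsto x+\epsilon Vx$, which preserves energy to that order. Any gain must come from the next term.

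### C. Three Pulses

If $x_1+x_2+x_3=0$, then for any $Z_1,Z_2,Z_3$,

$$
\sum_{j<l}\langle x_j-x_l,Z_j-Z_l\rangle=3\sum_j\langle x_j,Z_j\rangle. \tag{10}
$$

Let $Q_{jl}$ be the value of $Q$ for the pair $(j,l)$. Summing Lemma 2 over the three pairs gives

$$
\sum_{j<l}\underline D^\epsilon(x_j+\epsilon y_j,x_l+\epsilon y_l)=\frac34\sum_j\|x_j+\epsilon y_j\|^2+\epsilon^2\Gamma+O(|\epsilon|^3), \tag{11}
$$

where

$$
\Gamma=\sum_{j<l}Q_{jl}-\frac34\sum_j\|y_j\|^2.
$$

The first term on the right of (11) is the most that a linear fiber allows. We therefore look for $\Gamma>0$.

The definitions of $G$, $K$, $Q$ and $\Gamma$ also make sense for trigonometric polynomials, with the integral over $t$ replaced by the mean over a period. In that setting $\Gamma$ can be computed by hand.

**Lemma 3.** *Let $\mathsf c(t)=\sqrt2\cos(\sqrt{2\pi}\,t)$ and*

$$
X_1=1+i\delta\mathsf c,\qquad X_2=1-i\delta\mathsf c,\qquad X_3=-2.
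$$

*There are $Y_1,Y_2,Y_3$ in the complex span of $1$ and $\mathsf c$ for which, as $\delta\to0$,*

$$
\Gamma=\frac{3(\pi^2-6)}{4\pi^4}\,\delta^2+O(\delta^4).
$$

*Proof:* See Appendix C. ∎

Multiplying these waveforms by a slowly varying envelope gives pulses of finite energy.

**Lemma 4.** *There are absolute constants $S_0,\kappa>0$ such that, for $\epsilon_0=\pm1$ and every $0<S\le S_0$, there are smooth, compactly supported $a_1,a_2,a_3$ with*

$$
\sum_j\|a_j\|^2=S,\qquad\sum_{j<l}\underline D(a_j,a_l)\ge\frac34S\,(1+\kappa S^2).
$$

*Proof:* See Appendix D. ∎

## VI. Constellation Design

Our waveforms are trains of these pulses. The next lemma shows that the adversary gains asymptotically nothing from interactions between widely spaced slots.

**Lemma 5.** *Fix $N$ and $b_1,\dots,b_N,\tilde b_1,\dots,\tilde b_N\in\mathcal X$. Then*

$$
\liminf_{\tau\to\infty}\underline D\Big(\sum_{j=1}^N b_j(\cdot-j\tau),\sum_{j=1}^N\tilde b_j(\cdot-j\tau)\Big)\ge\sum_{j=1}^N\underline D(b_j,\tilde b_j).
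$$

*Proof:* See Appendix E. ∎

### A. Constellations of Prescribed Size

We prove the lower bound in (3) by the symmetrization familiar from zero-rate coding [13]. Let

$$
N_0=(M-1)(M-2),\qquad \nu=\Big\lceil\frac{p}{N_0S_0}\Big\rceil,\qquad S=\frac p{\nu N_0}.
$$

Then $\min\{S_0/2,\,p/N_0\}\le S\le S_0$. Take the pulses of Lemma 4 for this $S$.

Allot $\nu$ slots to each ordered triple of distinct messages. In those slots the three messages send $a_1,a_2,a_3$, respectively, and all other messages send $0$. For large $\tau$ the pulses do not overlap, so every waveform has energy $\nu N_0S=p$.

Fix two messages. They occupy each of the six ordered pairs of positions in $M-2$ triples. Each of them occupies each position, with the other absent, in $(M-2)(M-3)$ triples. By Lemma 4 and (7), their slot distances add up to at least

$$
\nu\Big[2(M-2)\cdot\frac34S(1+\kappa S^2)+2(M-2)(M-3)\frac S4\Big]=\frac{Mp}{2(M-1)}\Big(1+\frac{3\kappa S^2}{M}\Big).
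$$

Letting $\tau\to\infty$ and using Lemma 5 and $D\ge\underline D$ proves the bound. ∎

### B. Large Constellations

We now prove Theorem 3. Take $S=S_0$ and put $\theta=\kappa S_0^2$. Fill $N$ slots with independent uniform letters from $\{a_1,a_2,a_3\}$. The mean energy per slot is $S_0/3$. The mean of $\underline D$ between two independent letters is at least

$$
\frac29\cdot\frac34S_0(1+\theta)=\frac{S_0(1+\theta)}{6}.
$$

Choose $\xi,\eta>0$ with $(1-\xi)(1+\theta)/(1+\xi)>1+\eta$. Call a word bad if its slot energies add up to more than $(1+\xi)NS_0/3$. Call a pair of words bad if its slot distances add up to less than $(1-\xi)(1+\theta)NS_0/6$. By Hoeffding's inequality, each of these events has probability at most $e^{-c'N}$ for an absolute $c'>0$.

Among $\lfloor e^{c'N/2}\rfloor$ independent words, the expected number of bad words and bad pairs is at most two. So for some choice of words, deleting at most two leaves none. Take $N=\lfloor3p/((1+\xi)S_0)\rfloor$. For large $p$, Lemma 5 with a sufficiently large $\tau$ gives the theorem. ∎

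### C. Gaussian Noise

Let $\mathcal V$ be a finite-dimensional complex subspace of $\mathcal X$. Let $Z(z)$ be a Brownian motion in $\mathcal V$ whose orthonormal coordinates are independent and circularly symmetric, with variance $z$. Drive (1) with $n=\sigma U_z\,dZ/dz$.

If $\gamma=0$ and $\mathcal C\subset\mathcal V$, this is the ordinary additive white Gaussian noise channel. For $M$ waveforms of energy at most $P$, the closest pair then forces the maximal error probability of any decoder to satisfy

$$
\liminf_{\sigma\to0}\sigma^2\ln P_{\rm e}\ge-D_M^{\rm lin}(P).
$$

**Theorem 4.** *Let $\beta_2\gamma\ne0$, let $\mathcal C$ be finite, and let $0<E<D(\mathcal C)$. There is a decoder, independent of $\mathcal V$ and $\sigma$, such that for every $\mathcal V$,*

$$
\limsup_{\sigma\to0}\sigma^2\ln P_{\rm e}\le-E.
$$

*Any failure of the solution to reach $z=L$ is counted as an error.*

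*Proof:* See Appendix G. ∎

By Theorem 2, for $M\ge3$ we can choose $\mathcal C$ and $E>D_M^{\rm lin}(P)$. The nonlinear fiber then has a strictly larger small-noise exponent than the Gaussian channel. This does not rely on modes known to be free of noise, because $\mathcal V$ may be chosen after the constellation and the decoder.

## VII. Discussion

### A. Source of the Gain

Two of the waveforms in Lemma 3 are carriers with weak and opposite phase modulation. The third is an unmodulated carrier of opposite sign. In Appendix C, self- and cross-phase modulation contribute nothing by themselves, and four-wave mixing by itself causes a loss. The gain comes from the cross term between the two effects.

In physical units, the angular modulation frequency $\Omega$ satisfies $|\beta_2|\Omega^2L=2\pi$. For $L=2000$ km and $|\beta_2|=21.7\ \mathrm{ps^2/km}$, this is about $1.9$ GHz. With $\gamma=1.27\ \mathrm{W^{-1}km^{-1}}$, the unit $P_0$ is about $0.08$ pJ.

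### B. Limitations

The constants $c_M$, $\eta$ and $c$ have not been evaluated, and the construction should be expected to give small values. The receiver observes the entire output waveform. The spacing in Lemma 5 may depend on the number of slots, so Theorem 3 gives a rate per unit energy and not a rate per second. There is no conflict with [2], [3], which bound capacity and not minimum distance.

## VIII. Conclusions

In the lossless model with unrestricted bandwidth and duration, the adversarial distance exceeds the simplex bound exactly when dispersion and nonlinearity are both present and there are at least three messages. For each fixed number of messages, the best relative gain has order $\min\{1,\gamma^2P^2L/|\beta_2|\}$. How close the gain can come to the factor of two allowed by Theorem 2 remains open.

## Appendix A: Proof of Lemma 1

We use the Strichartz estimate [14] and the local smoothing estimate [15]:

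$$
\|U_zf\|_{\mathrm L^6(\mathbb R^2)}\le C\|f\|,\qquad\sup_t\int\big||\partial_t|^{1/2}U_zf(t)\big|^2dz\le C\|f\|^2.
$$

The arguments are those of the standard $\mathrm L^2$ theory [16], [17].

(a) On $I=[z_0,z_1]$, write $u(z)=u(z_0)+\int_{z_0}^zu'$. For $q=U_zu$, Minkowski's inequality gives

$$
\|q\|_{\mathrm L^6(I\times\mathbb R)}\le C\Big(\|u(z_0)\|+\int_I\|u'\|\Big). \tag{12}
$$

Hölder's inequality now gives (a).

(b) By (5), $(\|u\|^2)'=2\langle u,\tilde n\rangle$, which proves the first claim. Let $A>\|u(0)\|+2\sqrt E$, and let $\mu$ be the left side of (12). Then (4) gives $\mu\le C(A+|I|^{1/2}\mu^3)$. By continuity in $z_1$, we have $\mu\le2CA$ whenever $|I|$ is at most a small constant times $A^{-4}$. Covering the interval by such pieces bounds $\|q\|_{\mathrm L^6}$, and (4) then bounds $u'$.

(c) Let $u_j\rightharpoonup u$ in $\mathcal H$, and split $q_j=U_zu_j$ at a frequency $\Omega$. By local smoothing and Minkowski's inequality, the high-frequency part has norm $O(\sqrt{R/\Omega})$ in $\mathrm L^2([0,1]\times[-R,R])$, uniformly in $j$. The value of the low-frequency part at $(z,t)$ is a linear functional of $u_j$, bounded uniformly in $(z,t)$. That part therefore converges pointwise and boundedly.

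Thus $q_j\to q$ locally in $\mathrm L^2$, and by the $\mathrm L^6$ bound also locally in $\mathrm L^3$. The functions $|q_j|^2q_j$ converge locally in $\mathrm L^1$ and are bounded in $\mathrm L^2$. Hence they converge weakly in $\mathrm L^2$ to $|q|^2q$.

(d) Solve $v'=\epsilon(1-z)^2F_z(v)$ with $v(0)=x$. By (12), the integral equation is a contraction in $\mathrm L^6$ on intervals whose length depends only on the norm of the initial value. That norm is conserved by (5), so $v$ exists on $[0,1]$. Then $u=(1-z)v$ solves (4) with $\tilde n=-v$. ∎

## Appendix B: Proof of Lemma 2

Write $u=\ell+\epsilon v$, with $v(1)=y_1$ and $v(-1)=y_2$, and put $\mathcal G(u)=\chi F_z(u)$. Expanding the square gives exactly

$$
\mathcal A(u)=\|h\|^2+\epsilon\langle h,y_1-y_2\rangle-\epsilon\int_{-1}^1\langle h,G\rangle\,ds+\epsilon^2J_\epsilon(v),
$$

where

$$
J_\epsilon(v)=\int_{-1}^1\Big(\tfrac12\|v'-\mathcal G(u)\|^2-\epsilon^{-1}\langle h,\mathcal G(u)-G\rangle\Big)ds.
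$$

In view of (8), we must show that $\inf J_\epsilon=Q+O(|\epsilon|)$. By Lemma 1(a), $J_\epsilon=J+O(|\epsilon|)$ uniformly on bounded subsets of $H^1$. Inserting the minimizer $v_*$ of $J$ gives the upper bound.

For the lower bound, take any admissible $v$ with $J_\epsilon(v)\le J_\epsilon(v_*)$. Then $\mathcal A(u)$ is bounded independently of $\epsilon$, so $u$ is bounded in $H^1$ by Lemma 1(b). Since $\mathcal G$ is bounded and Lipschitz on bounded sets,

$$
J_\epsilon(v)\ge\tfrac14\int_{-1}^1\|v'\|^2ds-C-C\|v\|_{H^1}.
$$

The end values of $v$ are fixed, so $v$ lies in a bounded set independent of $\epsilon$. Therefore $J_\epsilon(v)\ge Q-O(|\epsilon|)$. ∎

## Appendix C: Proof of Lemma 3

Put $k=2\pi$, so that $U_z\mathsf c=e^{-ikz/2}\mathsf c$. The functions $1$ and $\mathsf c$ are orthonormal. We write $(a,b)$ for $a+b\mathsf c$.

*1) Reduction to two modes.* The functional $J$ splits over the complex span of $1,\mathsf c$ and its orthogonal complement. In the complement, $G$ and $K$ are $O(\delta^2)$ and the end values vanish. By (9), the complement contributes $O(\delta^4)$ to $Q$. The projection of $F_z(a,b)$ on the span is $i\Lambda\cdot(a,b)+H_z(a,b)$, where

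$$
\Lambda=\operatorname{diag}\big(|a|^2+2|b|^2,\ 2|a|^2+\tfrac32|b|^2\big),\qquad H_z=\big(i\bar ab^2e^{-ikz},\ ia^2\bar be^{ikz}\big).
$$

Here $\Lambda$ describes phase modulation and $H_z$ describes four-wave mixing. Let $\Lambda_j=\Lambda(X_j)$ and choose $Y_j=-\frac i2\Lambda_jX_j$.

*2) Splitting the functional.* For a pair $(j,l)$ we have $\ell=(\rho,i\delta\alpha)$, where $\rho(s)$ and $\alpha(s)$ are real and affine. Define a real diagonal matrix $\Theta(s)$ by

$$
\Theta'=\chi\Lambda(\ell),\qquad\Theta(\pm1)=-\tfrac12\Lambda(\ell(\pm1)).
$$

The two end conditions are compatible, since $\int_{-1}^1\chi f=-\frac12(f(1)-f(-1))$ for every quadratic polynomial $f$.

Write $v=i\Theta\ell+w$, so that $w(\pm1)=0$. Corresponding coordinates of $h$ and $\ell$ lie on the same real line. Hence $\langle h,iA\ell\rangle=0$ for every real diagonal matrix $A$, and the derivative of $\Lambda$ drops out of $K$. Within the span, therefore,

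$$
v'-G=i\Theta h+w'-\chi H_z(\ell),\qquad\langle K,v\rangle=\langle h,i\Theta'v\rangle+\chi\langle h,dH_z(\ell)v\rangle.
$$

Substitute these in $J$. The terms $\langle i\Theta h,w'\rangle-\langle h,i\Theta'w\rangle$ form the derivative of $\langle i\Theta h,w\rangle$ and integrate to zero. What remains is $J_1+J_2+J_3(w)$, where, with integrals over $[-1,1]$,

$$
\begin{aligned}
J_1&=\int\Big(\tfrac12\|\Theta h\|^2+\langle h,\Theta\Theta'\ell\rangle\Big)ds,\\
J_2&=-\int\chi\Big(\langle i\Theta h,H_z(\ell)\rangle+\langle h,dH_z(\ell)\,i\Theta\ell\rangle\Big)ds,\\
J_3(w)&=\int\Big(\tfrac12\|w'-\chi H_z(\ell)\|^2-\chi\langle h,dH_z(\ell)w\rangle\Big)ds.
\end{aligned}
$$

*3) The term $J_1$.* Its integrand is the derivative of $\frac12\langle h,\Theta^2\ell\rangle$. So

$$
J_1=\tfrac1{16}\langle X_j-X_l,\Lambda_j^2X_j-\Lambda_l^2X_l\rangle.
$$

By (10), the sum over pairs is $\frac34\sum_j\|Y_j\|^2$. This cancels the last term of $\Gamma$.

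*4) The term $J_2$.* Let $\omega=\rho\alpha'-\rho'\alpha$, which is constant. Direct substitution gives

$$
\langle e^{i\lambda\Theta}h,H_z(e^{i\lambda\Theta}\ell)\rangle=\delta^2\omega\rho\alpha\sin\big(kz-2\lambda(\Theta_{22}-\Theta_{11})\big).
$$

The bracket in $J_2$ is the derivative of this expression at $\lambda=0$. Also $\Theta_{22}-\Theta_{11}=\psi+O(\delta^2)$, where $\psi'=\chi\rho^2$ and $\psi(\pm1)=-\rho(\pm1)^2/2$. Denote even and odd parts in $s$ by subscripts $e$ and $o$. Since $\cos kz=\cos ks$,

$$
J_2=-\delta^2\int_0^14\omega(\rho\alpha\psi)_o\cos ks\,ds+O(\delta^4). \tag{13}
$$

*5) The term $J_3$.* This has the same form as $J$, with zero end values, so (9) applies to each coordinate. In the first coordinate the data are $O(\delta^2)$, and the minimum is $O(\delta^4)$. In the second, the roles of $G$ and $K$ are played by $\delta\chi e^{ikz}g$ and $\delta\chi e^{ikz}r$, where

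$$
g=\rho^2\alpha,\qquad r=\rho^2\alpha'-2\rho\rho'\alpha.
$$

For $0\le s\le1$, put $I_e(s)=\int_0^se^{-ik\tilde s}r_e(\tilde s)\,d\tilde s$, and define $I_o$ from $r_o$ in the same way. For this scalar problem,

$$
G(\pm s)=-\delta e^{-iks}(g_o\pm g_e),\qquad W(\pm s)=-\delta(I_e\pm I_o).
$$

By (9), its minimum is $\delta^2$ times

$$
\int_0^1\Big(2\langle e^{-iks}g_o,I_e\rangle+2\langle e^{-iks}g_e,I_o\rangle-|I_e|^2-|I_o|^2\Big)ds+\Big|\int_0^1e^{-iks}\big(g_o-(1-s)r_e\big)ds\Big|^2.
$$

Writing each term as a double integral gives

$$
\min J_3=2\delta^2\int_0^1\!\!\int_0^s\mathcal K(s,\tilde s)\cos k(s-\tilde s)\,d\tilde s\,ds+O(\delta^4), \tag{14}
$$

where

$$
\mathcal K=\big[g_o(s)-(1-s)r_e(s)\big]\big[g_o(\tilde s)+\tilde s\,r_e(\tilde s)\big]+\big[g_e(s)-(1-s)r_o(s)\big]r_o(\tilde s).
$$

*6) Evaluation.* The pair $(2,3)$ differs from $(1,3)$ only in the sign of $\alpha$, so it contributes the same amounts. The required data are as follows.

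| | Pair $(1,2)$ | Pair $(1,3)$ |
|---|---|---|
| $\rho$ | $1$ | $(3s-1)/2$ |
| $\alpha$ | $s$ | $(s+1)/2$ |
| $\omega$ | $1$ | $-1$ |
| $\psi(\pm s)$, $s\ge0$ | $\frac12-s$ | $-(1+s\mp3s^2+3s^3)/4$ |
| $4\omega(\rho\alpha\psi)_o$, $s\ge0$ | $2s-4s^2$ | $(2s+5s^2-3s^4)/4$ |
| $g$ | $s$ | $(9s^3+3s^2-5s+1)/8$ |
| $r$ | $1$ | $(7-18s-9s^2)/8$ |
| $\mathcal K$ | $(4s-2)\tilde s$ | $(9s^2-10s-1)\tilde s/2$ |

For a polynomial $f$ of degree at most four and $k=2\pi$,

$$
\int_0^1f\cos ks\,ds=\frac{f'(1)-f'(0)}{k^2}-\frac{f'''(1)-f'''(0)}{k^4}.
$$

Summed over the three pairs, the coefficient of $\delta^2$ in (13) is thus

$$
-\int_0^1\Big(3s-\frac32s^2-\frac32s^4\Big)\cos ks\,ds=\frac9{k^2}-\frac{36}{k^4}.
$$

Since $\int_0^s\tilde s\cos k(s-\tilde s)\,d\tilde s=(1-\cos ks)/k^2$, the summed coefficient in (14) is

$$
\frac2{k^2}\int_0^1(9s^2-6s-3)(1-\cos ks)\,ds=-\frac6{k^2}-\frac{36}{k^4}.
$$

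The total is $3/k^2-72/k^4=3(\pi^2-6)/(4\pi^4)$. ∎

## Appendix D: Proof of Lemma 4

Fix $\delta$ so that $\Gamma>0$ in Lemma 3. Take a real, smooth, compactly supported $\phi$ with $\int\phi^6=1$. Put

$$
\phi_R(t)=R^{-1/6}\phi(t/R),\qquad x_j=\phi_RX_j,\qquad y_j=\phi_R^3Y_j.
$$

For a trigonometric polynomial $X$, uniformly in $|z|\le1$,

$$
\|U_z(\phi_RX)-\phi_RU_zX\|_{\mathrm L^6}=O(1/R),\qquad\|U_z(\phi_R^3X)-\phi_R^3U_zX\|=O(1/R).
$$

To see this, take $X=e^{i\Omega t}$. The Fourier transform of the first difference is

$$
R^{5/6}\hat\phi(R(\xi-\Omega))\big(e^{-iz\xi^2/2}-e^{-iz\Omega^2/2}\big).
$$

Its $\mathrm L^{6/5}$ norm is $O(1/R)$, so the Hausdorff–Young inequality applies. The second estimate follows in the same way from Plancherel's theorem.

By Hölder's inequality, each of $G$, $K$ and $W$ therefore equals $\phi_R^3$ times its periodic counterpart, up to $O(1/R)$ in $\mathcal X$, uniformly in $s$. By the Riemann–Lebesgue lemma, $\langle\phi_R^3X,\phi_R^3Y\rangle$ tends to the periodic inner product of $X$ and $Y$. So (9) shows that $\Gamma$ tends to its periodic value. Fix $R$ with $\Gamma>0$.

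Now let $a_j=\sqrt\lambda\,(x_j+\lambda\epsilon_0y_j)$. The total energy $S$ is continuous in $\lambda$, and is comparable to $\lambda$ near zero. By (6) and (11),

$$
\sum_{j<l}\underline D(a_j,a_l)-\frac34S=\lambda^3\Gamma+O(\lambda^4).
$$

The lemma follows. ∎

## Appendix E: Proof of Lemma 5

Take a sequence $\tau\to\infty$ and joined paths $u_\tau$ whose mean efforts tend to the lower limit, which is finite by Lemma 1(d). By Lemma 1(b), the paths are bounded in $H^1$. Let $n_\tau=u_\tau'-\epsilon_0\chi F_z(u_\tau)$.

Pass to a subsequence along which, for each $j$, the translates $u_\tau(s,\cdot+j\tau)$ converge weakly to a path $u^j$. Evaluation at $s=\pm1$ is weakly continuous, so $u^j$ joins $b_j$ and $\tilde b_j$. Translations commute with $F_z$. By Lemma 1(c), the translates of $n_\tau$ therefore converge weakly to the noise $n^j$ of $u^j$. In particular, $\frac12\int\|n^j\|^2ds\ge\underline D(b_j,\tilde b_j)$.

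The functions $n^j(s,\cdot-j\tau)$ are asymptotically orthogonal. Expanding

$$
0\le\int\Big\|n_\tau-\sum_jn^j(s,\cdot-j\tau)\Big\|^2ds
$$

and passing to the limit gives $\lim\int\|n_\tau\|^2ds\ge\sum_j\int\|n^j\|^2ds$. ∎

## Appendix F: Proof of the Upper Bounds in Theorem 2

Driving both inputs to zero by Lemma 1(d) gives $D_M(P)\le P/L\le2D_M^{\rm lin}(P)$. This settles the case $p\ge1$.

For $p\le1$, use (6) to pass to $\|x_j\|\le1$ and $|\epsilon|=p$. Let $T_\epsilon x=x+\epsilon Vx$. We claim that

$$
D^\epsilon(x_1,x_2)\le\max\Big\{\frac12,\ \frac14\|T_\epsilon x_1-T_\epsilon x_2\|^2\Big\}+C\epsilon^2. \tag{15}
$$

All error terms below are uniform, by Lemma 1(a). The straight paths from $x_1$ and $x_2$ to $m$ have efforts at most $2\|h\|^2+C\epsilon^2$. This proves (15) when $\|h\|\le1/2$.

Otherwise, write these efforts as $\|h\|^2+\epsilon e_j+O(\epsilon^2)$, with $e_j=O(1)$. By (8), $(e_1+e_2)/2=\langle h,Vx_1-Vx_2\rangle$. Move the meeting point to $m+\lambda h$, where

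$$
\lambda=\frac{\epsilon(e_1-e_2)}{4\|h\|^2}=O(|\epsilon|).
$$

The efforts of the two straight paths change by $\mp2\lambda\|h\|^2+O(\epsilon^2)$. Both become

$$
\|h\|^2+\epsilon\langle h,Vx_1-Vx_2\rangle+O(\epsilon^2)=\tfrac14\|T_\epsilon x_1-T_\epsilon x_2\|^2+O(\epsilon^2),
$$

which proves (15).

Finally, $\langle x,Vx\rangle=0$ gives $\|T_\epsilon x_j\|^2\le1+C\epsilon^2$. Applying the Euclidean simplex bound to the points $T_\epsilon x_j$ and using (15) completes the proof. ∎

## Appendix G: Proof of Theorem 4

This is a Freidlin–Wentzell argument; compare [10]. We use normalized units. Fix $E<E'<D(\mathcal C)$, and take the interiors of the disjoint balls $B_{E'}(x)$, $x\in\mathcal C$, as decoding regions. The channel is

$$
u(z)=x+\epsilon_0\int_0^zF_\zeta(u(\zeta))\,d\zeta+\sigma Z(z).
$$

Applying the Strichartz estimate to a basis of $\mathcal V$ gives $\|U_zw(z)\|_{\mathrm L^6}\le C_{\mathcal V}\sup_z\|w(z)\|$ for continuous paths $w$ in $\mathcal V$. So the contraction argument of Appendix A gives a unique local solution, which continues while its $\mathrm L^6$ norm is finite.

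Fix $r>0$. By Schilder's theorem [18, Thm. 5.2.3], $\sigma Z$ satisfies a large deviation principle in the uniform norm, with speed $\sigma^{-2}$ and rate $\int\|w'\|^2$. Hence, outside an event with $\limsup\sigma^2\ln\Pr\le-E$, we can write $\sigma Z=w_0+w_1$ in $\mathcal V$ with

$$
w_0(0)=0,\qquad\int_0^1\|w_0'\|^2\le E,\qquad\sup_z\|w_1\|<r.
$$

Then $\tilde u=u-w_1$ is an adversarial trajectory from $x$, with noise

$$
w_0'+\epsilon_0\big(F_z(\tilde u+w_1)-F_z(\tilde u)\big).
$$

As long as its accumulated effort is at most $E'$, Lemma 1(b), (12) and Hölder's inequality bound the square root of that effort by $\sqrt E+O(r)$. For small $r$, continuity shows that the solution and this bound extend to $z=1$.

By Lemma 1(a), adding $zy$ to $\tilde u$, where $\|y\|\le2r$, changes the square root of the effort by $O(r)$. For small $r$, the ball of radius $2r$ about $\tilde u(1)$ therefore lies in $B_{E'}(x)$. Since $\|u(1)-\tilde u(1)\|<r$, the decision is correct. ∎
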